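# Multi Stage Screening without Demographics: Enforcing Equal Opportunity for Groups That Are Never Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a firm that screens applicants with $k$ pass/fail tests and must give the qualified members of every group the same chance of an interview. Existing algorithms for this problem are told who the groups are and how each performs on each test. We remove this knowledge. There are at most $m$ groups and, as in the standard model, the tests are independent given group and qualification. The firm never sees a group label or a designated proxy.

Recovering the groups can be impossible, or can take exponentially many samples in $m$. We show that it is unnecessary: any $m$-group model that fits the pooled test results predicts the disparity of a policy among the true groups. This holds in two regimes.

If each single test has bias at most $\kappa$, the prediction is accurate to about $\kappa/2$ for every policy, however long the pipeline. The constant $1/2$ is optimal. For arbitrary tests, the error vanishes for policies on which no single test has much influence.

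Consequently, $\mathrm{poly}(m,k,1/\epsilon)$ records without demographic information suffice to nearly match the recall and false positive rate of any fair group-blind policy designed with full knowledge of the groups, at a disparity of about $\kappa+\epsilon$.

## 1 Introduction

Consider the sequential screening process of Blum, Stangl and Vakilian [BSV22]. A firm gives each applicant a series of inexpensive tests and uses the results to decide who receives a costly interview, which reveals whether the applicant is qualified. The chance of passing a test depends on the applicant's qualification and group. A regulator asks for Equal Opportunity [HPS16]: among qualified applicants, the chance of an interview should not depend on the group.

To see why this needs attention, suppose that each test is only one percentage point harder for qualified members of group $B$ than for those of group $A$. Each test looks acceptable alone. Yet a rule that combines enough of them can exclude group $B$ almost entirely.

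A second difficulty is that the firm may not know that group $B$ exists. The algorithms of [BSV22], including the group-blind one, take the statistics of every group as input. Firms often have no demographic data, and the affected group may be an intersection of attributes that nobody thought to record. In their discussion of intersectionality, [BSV22] point out that their approach does not handle subgroups that are unknown in advance.

This is the problem we study. The firm sees the test results and interview outcomes of past applicants, and nothing else. Can it tell whether a policy is fair, and can it find an efficient one that is?

Hidden groups leave a trace, because they make the tests correlated among qualified applicants. The obvious plan is to recover the groups from that trace. But recovery needs separation assumptions, and even then it needs $e^{\Omega(m)}$ samples for $m$ groups [RSS14, GJM+23]. We show that the fairness of a policy is much easier to learn than the groups themselves.

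### 1.1 Our Results

The method is to fit any $m$-group model to the pooled results of qualified applicants, and then enforce Equal Opportunity on the fitted groups. These need not resemble the true groups. Our theorems show that fairness transfers to the true groups anyway, once the fit is accurate to $\mathrm{poly}(\epsilon/m)$. We measure unfairness by *disparity*, the standard deviation of the true positive rate across groups.

**Small bias, every policy.** Suppose that in both models a group changes the probability of each outcome of each test by a factor of at most $1+\kappa$, where $\kappa\le 1/4$. Then the true and fitted disparities of every policy differ by at most $\frac{\kappa}{2}\sqrt{1+\kappa^2}+\epsilon$ (Theorem 3.1). The number of tests does not appear. Even with a perfect fit the difference can be $\frac{\kappa}{2(1+\kappa)}$. Thus the unfairness that can stay hidden in an entire pipeline is, to first order, what can stay hidden in one test.

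**Arbitrary tests, low influence.** Now make no assumption on the test statistics, and suppose that changing one result changes the interview probability by at most $\lambda$. The two disparities agree to within $\epsilon$ once $\lambda$ is below a threshold that is $m^{-o(1)}$ for fixed $\epsilon$. If the bias is bounded by any constant, the error vanishes when $\lambda\sqrt{\log m}\to0$, and this condition is sharp (Theorem 4.1 and Corollary 4.2).

**Efficiency.** In both regimes, polynomially many records suffice to compete with the fair group-blind policies that a fully informed designer could choose (Theorem 5.1). In the first regime, the algorithm runs in polynomial time once a fit is available. For constant $m$, a fit can also be found in polynomial time.

The main tool is an inequality for mixtures of product distributions (Lemma 3.3). If two mixtures with few components are close, they remain close after every component's deviation from a common reference is magnified.

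### 1.2 Related Work

Fairness in pipelines has been studied in [BKN+17, DI19, EAG+19, CLM20, BSV22], always for specified groups or a specified similarity metric. We use the test model of [BSV22]. Our policies may depend on the whole record, so they include that paper's memoryless group-blind policies.

Several lines of work weaken the need for group labels. Subgroup fairness and multicalibration [KNRW18, HKRR18] protect groups that are functions of recorded features, which ours are not. Distributionally robust optimization [HSNL18] bounds the loss of every large subpopulation, but does not equalize rates. With general proxies, disparity is not identifiable [KMZ22].

Closest to our work is Zhu et al. [ZYS+23], who recover fairness metrics from three proxies that are independent and identically distributed given the group and have nonsingular confusion matrices. In psychometrics, [WCM24] detect biased items with unknown groups in a parametric model. Both estimate the latent structure. For general mixtures of product distributions, [GJM+23] identify that structure from $(1/\Delta)^{O(m)}$ samples when $2m-1$ tests each separate all groups by $\Delta$. We need no separation and no lower bound on group sizes, and our dependence on $m$ is polynomial. We know of no earlier guarantee of this kind.

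Our proofs borrow several ideas. Splitting a test to imitate a retest is the classical split-half method; see [Gut45]. Lemma 3.3 is an analogue, for mixtures of product distributions, of the reverse noise inequalities for sparse functions in [LZ15, DST16]. Localizing to the nearest component comes from those papers, and complex-analytic extrapolation was used for population recovery in [MS13]. Conditioning on random coordinates, as in Section 4, is familiar from correlation rounding [RT12].

### 1.3 Roadmap

Section 2 gives the model and the examples that serve as lower bounds. Section 3 treats tests with small bias, and Section 4 treats arbitrary tests. Section 5 turns these results into a learning algorithm. Section 6 discusses intersections and Equalized Odds.

## 2 Preliminaries

### 2.1 Definitions

An applicant's *record* is the vector $z\in\{0,1\}^k$ of test results. For a signed measure $\nu$, write $\|\nu\|_1=\sum_z|\nu(z)|$. Throughout, $0<\epsilon\le 1/2$.

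**Definition 2.1 (Hidden Group Model).** A model $G$ assigns to each group $X$ a share $w_X\ge0$, with $\sum_Xw_X=1$, and pass probabilities $\tau_X\in[0,1]^k$. A record from group $X$ has the product distribution $P_X$ with marginals $P_X^j=\mathrm{Bernoulli}(\tau_X^j)$. The *pooled distribution* is $P_G=\sum_Xw_XP_X$. Unless stated otherwise, $G$ describes the qualified applicants.

**Definition 2.2 (Policy).** A policy $f:\{0,1\}^k\to[0,1]$ gives the probability of an interview for each record. We also write $f$ for its multilinear extension, so $f(\tau_X)$ is the true positive rate of group $X$. The *recall* is $\mathrm{rec}(f;G)=\sum_Xw_Xf(\tau_X)$. The policy has *influence at most $\lambda$* if changing one test result changes $f$ by at most $\lambda$.

For example, promoting with probability $\pi^j_b$ after result $b$ at stage $j$ is the policy $f(z)=\prod_j\pi^j_{z_j}$.

**Definition 2.3 (Disparity).** For an even integer $q\ge2$,
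$$D_q(f;G)=\Big(\sum_Xw_X\,|f(\tau_X)-\mathrm{rec}(f;G)|^q\Big)^{1/q}.$$
Equal Opportunity means $D_q=0$. The main case is $q=2$. Larger $q$ gives more weight to small groups.

**Definition 2.4 (Test Bias).** Fix reference pass rates $r\in(0,1)^k$ and let $R^j=\mathrm{Bernoulli}(r^j)$. A product distribution $Q$ is *$L$-bounded* if $R^j(b)/L\le Q^j(b)\le L\,R^j(b)$ for all $j$ and $b$. A model has *bias at most $\kappa$* if every $P_X$ is $(1+\kappa)$-bounded.

Whenever we bound the bias, $r$ is given and is the same for all models being compared. A natural choice is the overall pass rate of qualified applicants, which involves no demographic information.

We use two standard facts. Let $\hat f_\tau(T)$, for $T\subseteq[k]$, be the Fourier coefficients of $f$ under the product distribution with means $\tau$, omitting deterministic coordinates [O'D14, Chapter 8].

**Fact 2.1.** We have $\hat f_\tau(\emptyset)=f(\tau)$, $\hat f_\tau(\{j\})^2=\tau^j(1-\tau^j)(\partial_jf(\tau))^2$, and $\sum_{T\ne\emptyset}\hat f_\tau(T)^2\le1/4$. If the pairs $(z_j,z'_j)$ are independent, with both means $\tau^j$ and correlation $\rho_j$, then
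$$\mathbb E f(z)f(z')=\sum_T\hat f_\tau(T)^2\prod_{j\in T}\rho_j.$$

**Fact 2.2.** Let $0<s<1$. If a polynomial $H$ satisfies $|H|\le1$ on the closed unit disc and $|H|\le\eta$ on $[1-s,1]$, then $|H(0)|\le\eta^{s/\pi}$. For $s=1/2$, also $|H(0)|\le\eta^{1/5}$.

This is the two-constants theorem [GM05, Chapter III]. The harmonic measure of the slit $[1-s,1]$ seen from $0$ is $\frac2\pi\arcsin\frac{s}{2-s}$. This is at least $s/\pi$, and it exceeds $1/5$ at $s=1/2$.

### 2.2 Formal Problem Statement and Illustrative Examples

The qualified applicants follow an unknown model $G$, and the unqualified applicants follow an unknown model $G_0$. Each has at most $m$ groups. The firm receives independent records from $P_G$ and $P_{G_0}$, for instance from a trial period in which everyone takes all tests and is interviewed.

*Auditing* means estimating $D_q(f;G)$. *Learning* means finding a policy with small disparity, high recall, and a low false positive rate $\mathbb E_{P_{G_0}}f$. Given the base rate, the last two quantities determine precision.

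In the examples, $r^j=1/2$ and $b=\frac{\kappa}{2(1+\kappa)}$, so pass probabilities $1/2\pm b$ have bias at most $\kappa$.

**Small biases add up.** Take two equal groups that pass every test with probabilities $1/2+b$ and $1/2-b$. As $k\to\infty$, majority vote has true positive rates tending to $1$ and $0$. Its disparity tends to the maximum possible value $1/2$, however small $\kappa$ is.

**The bias of one test is invisible.** Take a single test. Let $G$ have one group with pass probability $1/2$, and let $G'$ have two equal groups with probabilities $1/2\pm b$. Then $P_G=P_{G'}$, but $f(z)=z_1$ has disparity $0$ under $G$ and $b$ under $G'$.

This also limits learning. Suppose that unqualified applicants never pass. Under $G$, a fair policy has recall $1/2$ and no false positives. Any policy within $\epsilon$ of both rates has $f(1)-f(0)\ge1-4\epsilon$. Its disparity under $G'$ is then at least $(1-4\epsilon)b$.

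**Influence $1/\sqrt{\log m}$ is too large.** Take $\ell$ tests and $m=2^\ell$. Let $G$ have one group with all pass probabilities $1/2$. Let $G'$ have one equally likely group for each vector in $\{1/2\pm b\}^\ell$. Both pooled distributions are uniform. Put $\theta=\min(\lambda,\ell^{-1/2})$ and
$$f(z)=\tfrac12+\tfrac12\sin\Big(\theta\sum_j(2z_j-1)\Big).$$
This policy has influence at most $\lambda$, and $D_2(f;G)=0$. Its degree-one Fourier coefficients under the uniform distribution have magnitude $\frac12\sin\theta\cos^{\ell-1}\theta$. Hence
$$D_2(f;G')\ge b\sqrt\ell\,\sin\theta\cos^{\ell-1}\theta\ge\tfrac b2\min\{1,\lambda\sqrt{\log_2m}\},$$
using $\sin\theta\ge\theta\sin1$ and $\cos^{2\ell-2}\theta\ge1/e$.

## 3 Auditing Equal Opportunity When Each Test Has Small Bias

In this section we show that the single-test example is essentially the worst case. Define
$$\beta_2=\tfrac\kappa2\sqrt{1+\kappa^2},\qquad\beta_q=8q^{5/2}\kappa\quad(q\ge4).$$

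**Theorem 3.1 (Any Model That Fits Gives the Right Disparity).** *There is an absolute constant $C$ with the following property. Let $q\ge2$ be even, and let $G,G'$ have at most $m$ groups and bias at most $\kappa\le1/(2q)$. If $\|P_G-P_{G'}\|_1\le(\epsilon/m)^{q^C}$, then every policy $f$ satisfies*
$$|D_q(f;G)-D_q(f;G')|\le\beta_q+\epsilon.$$

If each applicant took the whole pipeline twice, independently, then $D_2^2$ would be the covariance of the two decisions. We have only one record per applicant. We first imitate several records using a single record from a *more biased* population. We then show that the data determine the pooled distribution of that population.

### 3.1 Splitting One Record into Several

Let $G^{(q)}$ have the same shares as $G$ and pass probabilities $r+q(\tau_X-r)$. Since $q\kappa\le1/2$, its groups are $2$-bounded.

Draw a record from $P_{G^{(q)}}$ and *split* it into $z^1,\dots,z^q$ as follows. Assign each test $j$ independently to a uniformly random copy. That copy receives the actual result, and the others receive independent draws from $R^j$. Given the group $X$, each copy has distribution exactly $P_X$, although the copies are dependent.

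Fix $f$ and $t\in[0,1]$, and set
$$\Lambda(G)=\mathbb E\prod_{i=1}^q(f(z^i)-t),\qquad D_{q,t}(G)=\Big(\sum_Xw_X|f(\tau_X)-t|^q\Big)^{1/q}.$$

**Lemma 3.2 (Splitting).** *If $G,G'$ have bias at most $\kappa\le1/(2q)$ and $|\Lambda(G)-\Lambda(G')|\le\eta$, then $|D_{q,t}(G)-D_{q,t}(G')|\le\beta_q+\eta^{1/q}$.*

As a warm-up we prove the case $q=2$. The general case is in Appendix A.

*Proof for $q=2$.* Fix a group with pass probabilities $\tau$. The pairs $(z^1_j,z^2_j)$ are independent across $j$, and
$$\mathbb E z^1_jz^2_j=(2\tau^j-r^j)r^j=(\tau^j)^2-(\tau^j-r^j)^2.$$
Their correlation is therefore $-y_j$, where $y_j=\frac{(\tau^j-r^j)^2}{\tau^j(1-\tau^j)}$. The bias bound gives $|\tau^j-r^j|\le\kappa\min(\tau^j,1-\tau^j)$, so $y_j\le\kappa^2$. By Fact 2.1,
$$\mathbb E(f(z^1)-t)(f(z^2)-t)=(f(\tau)-t)^2+\sum_{T\ne\emptyset}\hat f_\tau(T)^2\prod_{j\in T}(-y_j).$$
Each product lies in $[-\kappa^2,\kappa^4]$. Averaging over groups gives
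$$-\kappa^2/4\le\Lambda(G)-D_{2,t}(G)^2\le\kappa^4/4.\tag{1}$$
The same holds for $G'$, so the two squares differ by at most $\beta_2^2+\eta$. Finally, $|x-y|\le\sqrt{|x^2-y^2|}$ for $x,y\ge0$. ∎

**Remark 1 (A Direct Audit).** Suppose $f$ replaces each result by a reference draw with probability $1/2$ and then applies a policy $g$. Apply (1) to $g$ and the model with pass probabilities $(\tau_X+r)/2$. The records to be split are now real records from $P_G$. So the empirical covariance of $g(z^1)$ and $g(z^2)$ over $O(1/\epsilon^2)$ records estimates $D_2(f;G)^2$ to within $\kappa^2/4+\epsilon$, for any number of groups.

### 3.2 Amplifying the Bias

Let $T_p$ keep each result with probability $p$ and otherwise redraw it from $R^j$. Then $T_{1/q}P_{G^{(q)}}=P_G$. The inverse of $T_p$ has norm exponential in $k$. On combinations of few bounded product distributions, however, it is stable with no dependence on $k$.

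**Lemma 3.3 (Amplification).** *Let $Q_1,\dots,Q_n$ be $L$-bounded product distributions, and let $\nu=\sum_Xu_XQ_X$ with real coefficients satisfying $\sum_X|u_X|\le1$. For every $p\in(0,1)$,*
$$\|\nu\|_1\le n^{5/4}\,\|T_p\nu\|_1^{\,c},\qquad c=\tfrac15\,p^{28L^3}.$$

*Proof.* We first prove that
$$\|\nu\|_1\le n\|T_p\nu\|_1^{1/5}\qquad\text{whenever}\qquad\tfrac1p-1\le\tfrac1{16L^3}.\tag{2}$$
Partition the records into cells $V_1,\dots,V_n$, placing $z$ in $V_Y$ for an index $Y$ that maximizes $Q_Y(z)$. For each $Y$ define the polynomial
$$H_Y(\zeta)=\sum_Xu_X\sum_{z\in V_Y}\operatorname{sign}(\nu(z))\prod_j\big((1-\zeta)Q_X^j(z_j)+\zeta Q_Y^j(z_j)\big).$$
Then $\|\nu\|_1=\sum_YH_Y(0)$. Put $\zeta_0=1/(8L^2)$.

**Step 1: $|H_Y(\zeta)|\le1$ for complex $|\zeta|\le\zeta_0$.** On $V_Y$ we have $1\le\sqrt{Q_Y(z)/Q_X(z)}$. Insert this factor and extend the sum to all $z$. The inner sum for $X$ then has modulus at most
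$$\prod_j\mathbb E_{Q_X^j}\big[\,|1+\zeta(M_j-1)|\sqrt{M_j}\,\big],\qquad M_j=Q_Y^j/Q_X^j.$$
We show that each factor is at most $1$. Drop the index $j$, and note that $\mathbb EM=1$ and $\sqrt M\le L$. With $h=\mathbb E(\sqrt M-1)^2$,
$$\begin{aligned}
\mathbb E\sqrt M&=1-h/2,\\
\mathbb E(M-1)\sqrt M&=\mathbb E(\sqrt M+1)(\sqrt M-1)^2\in[0,2Lh],\\
\mathbb E(M-1)^2\sqrt M&\le4L^3h.
\end{aligned}$$
For real $d$, the inequality $x\le(1+x^2)/2$ gives
$$|1+\zeta d|\le1+d\operatorname{Re}\zeta+|\zeta|^2d^2/2.\tag{3}$$
So the factor is at most $1-h/2+2L\zeta_0h+2L^3\zeta_0^2h\le1-h/2+h/4+h/32\le1$.

**Step 2: $|H_Y(\zeta)|\le\|T_p\nu\|_1$ for $\zeta\in[\zeta_0/2,\zeta_0]$.** Put $\theta=(1-\zeta)/p$ and $\mu^j=\zeta Q_Y^j-\theta(1-p)R^j$. The measure $\mu^j$ has mass $1-\theta$. It is nonnegative because
$$\zeta Q_Y^j\ge\frac{R^j}{16L^3}\ge\Big(\frac1p-1\Big)R^j\ge\theta(1-p)R^j.$$
Consider the randomized map that keeps result $j$ with probability $\theta$ and otherwise redraws it proportionally to $\mu^j$. It sends $pQ_X^j+(1-p)R^j$ to $(1-\zeta)Q_X^j+\zeta Q_Y^j$, and it does not depend on $X$. Hence $H_Y(\zeta)$ is the integral against $T_p\nu$ of a function bounded by $1$.

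By Steps 1 and 2 and Fact 2.2, $|H_Y(0)|\le\|T_p\nu\|_1^{1/5}$. Summing over $Y$ proves (2).

**Step 3: general $p$.** Let $N=\lceil17L^3\ln(1/p)\rceil$. Then $p^{1/N}$ satisfies the condition in (2), and $T_{p^{1/N}}$ preserves $L$-bounded product distributions. Applying (2) $N$ times gives
$$\|\nu\|_1\le n^{1+1/5+1/25+\cdots}\,\|T_p\nu\|_1^{5^{-N}}.$$
Since $5^{-N}\ge c$ and $\|T_p\nu\|_1\le1$, the lemma follows. ∎

*Proof of Theorem 3.1.* Let $\delta=\|P_G-P_{G'}\|_1$. Apply Lemma 3.3 to $\frac12(P_{G^{(q)}}-P_{G'^{(q)}})$ with $n\le2m$, $L=2$ and $p=1/q$. This gives
$$\|P_{G^{(q)}}-P_{G'^{(q)}}\|_1\le\eta:=2(2m)^{5/4}\delta^{c},\qquad c=q^{-224}/5.$$
Splitting is the same randomized map under both models, and the product defining $\Lambda$ is bounded by $1$. So $|\Lambda(G)-\Lambda(G')|\le\eta$.

Take $t=\mathrm{rec}(f;G)$. Then $D_{q,t}(G)=D_q(f;G)$. The two recalls differ by at most $\delta$, so $|D_{q,t}(G')-D_q(f;G')|\le\delta$. By Lemma 3.2, the disparities differ by at most $\beta_q+\eta^{1/q}+\delta$. For a large enough absolute constant $C$, the last two terms sum to at most $\epsilon$. ∎

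## 4 Auditing Equal Opportunity for Arbitrary Tests

We now allow any pass probabilities, including $0$ and $1$. Magnifying the bias no longer gives a probability distribution. Moreover, the examples of Section 2.2 show that some restriction on the policy is necessary.

**Theorem 4.1 (Low-Influence Policies).** *Let $G,G'$ have at most $m$ groups, let $\delta=\|P_G-P_{G'}\|_1$, and let $f$ have influence at most $\lambda$. For every $s\in(0,1/400]$,*
$$|D_2(f;G)^2-D_2(f;G')^2|\le2\big(\lambda^2B+2m\delta^{1/5}\big)^{s/\pi}+\delta,\qquad B=(2m)^{126s}.$$
*If both models have bias at most $\kappa$ and $s\le\frac1{4(1+\kappa)^2}$, the bound also holds with $B=\ln(2m)$.*

The plan is to imitate an applicant who retakes only a small fraction of the tests, and then extrapolate to a full retest. A random half of the tests is never retaken, and we use that half to guess the group.

For $\sigma\in[0,1/200]$ and a guess $a\in[0,1]$, define a signed measure on pairs of results, indexed by $\{0,1\}^2$:
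$$K(\tau;a)=\begin{pmatrix}1-\tau-\sigma v&\sigma v\\ \sigma v&\tau-\sigma v\end{pmatrix},\qquad v=\tau(1-a)^2+(1-\tau)a^2=\tau(1-\tau)+(\tau-a)^2.$$
It has total mass $1$ and is affine in $\tau$. When the guess is right, $K(\tau;\tau)$ is the law of the old and new results of a test that is retaken with probability $\sigma$. Let
$$h(\tau,a)=(\sqrt\tau-\sqrt a)^2+(\sqrt{1-\tau}-\sqrt{1-a})^2,$$
which satisfies $(\tau-a)^2\le h\le2$. The following calculation is deferred to Appendix B.

**Claim.** *Let $\tau,a\in[0,1]$.*

1. *If $a\le A\tau$, $1-a\le A(1-\tau)$ and $\sigma\le1/(1+A)$, then $K(\tau;a)$ is a probability distribution.*
2. *For complex $|\zeta|\le1/50$, we have $\|K((1-\zeta)\tau+\zeta a;a)\|_1\le1+20(\sigma+|\zeta|)\,h(\tau,a)$.*

*Proof of Theorem 4.1.* Define
$$S_G(\rho)=\sum_Xw_X\sum_T\rho^{|T|}\hat f_{\tau_X}(T)^2.$$
This polynomial is bounded by $1$ on the unit disc, and $S_G(0)=D_2(f;G)^2+\mathrm{rec}(f;G)^2$. By Fact 2.1, $S_G(1-\sigma/2)=\mathbb Ef(z)f(z')$, where $z'$ is obtained by retaking each test independently with probability $\sigma/2$. Equivalently, choose a uniformly random $J\subseteq[k]$ and retake each test outside $J$ with probability $\sigma$. Fix $\sigma\in[0,2s]$.

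List the groups of both models together. Set $u_X=w_X$ for groups of $G$ and $u_X=-w'_X$ for groups of $G'$. Given $J$ and $z_J$, let $Y$ be the listed group under which $z_J$ is most likely, with a fixed tie-breaking rule, and put $a=\tau_Y$. Write $\mathbb E_X$ for expectation over $J$ and $z_J\sim P_X$.

**Step 1: the guess is close.** Let $h_j=h(\tau_X^j,a^j)$ and $W=\prod_{j\notin J}(1+h_j/2)$. Given $J$, the probability of guessing a particular $Y$ is at most
$$\sum_{z_J}\sqrt{P_X(z_J)P_Y(z_J)}=\prod_{j\in J}\big(1-h(\tau_X^j,\tau_Y^j)/2\big).$$
Averaging over $J$ gives
$$\mathbb E_XW\le\sum_Y\prod_j\frac{\big(1-h(\tau_X^j,\tau_Y^j)/2\big)+\big(1+h(\tau_X^j,\tau_Y^j)/2\big)}2\le2m.\tag{4}$$

**Step 2: the imitated retests agree.** For $x,x'\in\{0,1\}^{[k]\setminus J}$, let $F(x,x')=f(z_J,x)f(z_J,x')$. Define the polynomial
$$H(\zeta)=\sum_Xu_X\,\mathbb E_X\Big\langle F,\ \bigotimes_{j\notin J}K\big((1-\zeta)\tau_X^j+\zeta a^j;\,a^j\big)\Big\rangle.$$
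For $|\zeta|\le1/50$ we have $20(\sigma+|\zeta|)\le1/2$. By part 2 of the Claim, the tensor product has norm at most $W$. So (4) gives $|H(\zeta)|\le4m$.

Now let $\zeta\in[1/100,1/50]$. Since $K$ is affine,
$$K((1-\zeta)\tau+\zeta a;a)=\mathbb E_{b\sim\mathrm{Bernoulli}(\tau)}\,K((1-\zeta)b+\zeta a;a).$$
Each measure on the right is a probability distribution, by part 1 of the Claim with $A=100$. Also $a$ depends only on $(J,z_J)$. Thus $H(\zeta)$ is the integral of a $[0,1]$-valued function against $P_G-P_{G'}$, and $|H(\zeta)|\le\delta$. Fact 2.2 yields
$$|H(0)|\le4m\delta^{1/5}.\tag{5}$$

**Step 3: the imitation is accurate.** We have
$$K(\tau;a)-K(\tau;\tau)=-\sigma(\tau-a)^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Pairing the last matrix with $F$ in coordinate $j$ gives a product of two one-test differences of $f$, of modulus at most $\lambda^2$.

Replace $K(\tau_X^j;a^j)$ by $K(\tau_X^j;\tau_X^j)$ one coordinate at a time. By part 2 of the Claim, the pairing with $F$ changes in total by at most
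$$\sigma\lambda^2\Big(\sum_{j\notin J}h_j\Big)\prod_{j\notin J}(1+20\sigma h_j)\le3\sigma\lambda^2(\ln W)\,W^{60\sigma}\le\lambda^2W^{63\sigma}.$$
Here we used $h\le3\ln(1+h/2)$ on $[0,2]$. By (4) and Jensen's inequality, the expected change is at most $\lambda^2(2m)^{126s}$.

In the bounded-bias case, part 1 of the Claim applies with $A=(1+\kappa)^2$. All factors then have norm $1$, so the expected change is at most $3\sigma\lambda^2\,\mathbb E_X\ln W\le\lambda^2\ln(2m)$.

**Step 4: extrapolation.** The replacements turn $H(0)$ into $(S_G-S_{G'})(1-\sigma/2)$. By (5) and Step 3,
$$\tfrac12|S_G-S_{G'}|\le\lambda^2B+2m\delta^{1/5}\quad\text{on }[1-s,1].$$
Apply Fact 2.2 to $\frac12(S_G-S_{G'})$. The recalls differ by at most $\delta/2$, so their squares differ by at most $\delta$. The theorem follows. ∎

**Corollary 4.2.** *There is an absolute constant $C$ such that $|D_2(f;G)-D_2(f;G')|\le\epsilon$ whenever*
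$$\delta\le(\epsilon/m)^C\qquad\text{and}\qquad\lambda\le\epsilon^C\exp\big(-C\sqrt{\ln(2m)\ln(1/\epsilon)}\big).$$
*If both models have bias at most $\kappa$, the second condition can be replaced by $\lambda\le\epsilon^C/\sqrt{\ln(2m)}$, with $C$ now depending on $\kappa$.*

*Proof.* It suffices that $\lambda^2B+2m\delta^{1/5}\le\epsilon^{4\pi/s}$ and $\delta\le\epsilon^2/2$. For the first statement, take $s=\min\{1/400,\sqrt{\ln(1/\epsilon)/\ln(2m)}\}$. Then both $B$ and $\epsilon^{-4\pi/s}$ are at most
$$\exp O\big(\ln(1/\epsilon)+\sqrt{\ln(2m)\ln(1/\epsilon)}\big)\le(m/\epsilon)^{O(1)}.$$
For the second statement, take $s=\min\{1/400,\frac1{4(1+\kappa)^2}\}$. ∎

The last example of Section 2.2 shows that the factor $1/\sqrt{\ln(2m)}$ cannot be improved.

## 5 Pipeline Efficiency: Learning a Fair Policy

The auditing results hold for all eligible policies at once, so the firm may optimize against the fitted model. Let $\mathcal F$ be a class of policies, and consider two settings.

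**(a)** $G$ has bias at most $\kappa\le1/(2q)$, the class $\mathcal F$ is arbitrary, and $\beta=\beta_q$.

**(b)** $G$ and every policy in $\mathcal F$ meet one of the two influence conditions of Corollary 4.2 for accuracy $\epsilon/4$. Here $q=2$ and $\beta=0$.

Neither setting restricts the test statistics of unqualified applicants.

**Theorem 5.1 (Equal Opportunity without Demographics).** *In either setting there is an algorithm that uses $k\log(2k)\,(m/\epsilon)^{C'}$ records from each of $P_G$ and $P_{G_0}$ and, with probability at least $0.99$, has the following property for all targets $(t,\phi,d)$.*

*If some $f^*\in\mathcal F$ has recall at least $t$, false positive rate at most $\phi$, and $D_q(f^*;G)\le d$, then the algorithm returns $f\in\mathcal F$ with*
$$\mathrm{rec}(f;G)\ge t-\epsilon,\qquad\mathbb E_{P_{G_0}}f\le\phi+\epsilon,\qquad D_q(f;G)\le d+2\beta+\epsilon.$$
*Here $C'=q^{O(1)}$ in (a), and $C'=O(C)$ in (b), with $C$ from Corollary 4.2.*

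*Proof.* Let $\delta\le\epsilon/4$ be the accuracy of fit that Theorem 3.1 or Corollary 4.2 requires for error $\epsilon/4$.

Discretize the shares at scale $\Theta(\delta/m)$ and the permitted pass probabilities at scale $\Theta(\delta/k)$. This gives a list of $M$ admissible models, with $\log M=O(mk\log(mk/\delta))$, one of which is within $\delta/20$ of $P_G$. Minimum-distance selection [DL01, Chapter 6] uses $O(\delta^{-2}\log M)$ samples and, with probability $0.995$, returns a model whose error is at most three times the best error plus $\delta/2$. We thus obtain an admissible $\hat G$ with $\|P_{\hat G}-P_G\|_1\le\delta$. Obtain $\hat G_0$ in the same way.

Return any $f\in\mathcal F$ satisfying
$$\mathrm{rec}(f;\hat G)\ge t-\tfrac\epsilon4,\qquad\mathbb E_{P_{\hat G_0}}f\le\phi+\tfrac\epsilon4,\qquad D_q(f;\hat G)\le d+\beta+\tfrac\epsilon4.\tag{6}$$
The auditing result applied to $f^*$ shows that (6) is feasible. Applied to $f$, it gives the three conclusions with $\epsilon/2$ in place of $\epsilon$. ∎

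Take $d=0$ and $q=2$ in setting (a). The firm then nearly matches every group-blind Equal Opportunity policy, at disparity $\kappa\sqrt{1+\kappa^2}+\epsilon$. By Section 2.2, no learner with this efficiency can guarantee less than about $\kappa/2$.

**Theorem 5.2 (Running Time).** *Consider setting (a) with $q=2$ and $\mathcal F$ the class of all policies. Given the fitted models, a policy as in Theorem 5.1 can be found with high probability, and evaluated, in time $\mathrm{poly}(m,k,1/\epsilon)$. For constant $m$, the fitted models can be found with $\mathrm{poly}(k,1/\epsilon)$ time and samples.*

The proof uses standard tools and is deferred to Appendix C.

## 6 Alternate Models

### 6.1 Intersectionality

If the protected groups overlap, take the hidden groups to be their intersections. Every protected group is then a union $U$ of hidden groups. If $U$ contains at least a $\gamma$ fraction of the qualified applicants, Jensen's inequality shows that its true positive rate is within $\gamma^{-1/q}D_q(f;G)$ of the recall.

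So Theorem 5.1 protects all large unions at once, without listing them. For $\gamma\le1/2$, take $d=0$ and $q=2\lceil\ln(1/\gamma)\rceil$ in setting (a). Every such union then has true positive rate within $O(\kappa\log^{5/2}(1/\gamma)+\epsilon)$ of the recall. The sample exponent becomes polylogarithmic in $1/\gamma$.

### 6.2 Equalized Odds

Sections 3 and 4 never use the fact that the applicants are qualified. If $G_0$ meets the same hypotheses, with its own reference rates, we can add a constraint on $D_q(f;\hat G_0)$ to (6). The proof of Theorem 5.1 then controls the disparity of false positive rates as well.

## 7 Conclusions

When tests are independent within groups, a firm does not need to identify the groups in order to treat them fairly. Bias that accumulates over many tests is determined by the pooled data, and any admissible model that fits those data reveals it.

There are three limitations. First, the exponents from our proofs are very large, and only the audit in Remark 1 has a practical sample bound. Second, we do not give a fitting algorithm that is polynomial in $m$. Third, the model treats every source of dependence among qualified applicants as a group, including ones that a regulator might regard as legitimate. It is also open whether influence $o(1/\sqrt{\log m})$ suffices, with polynomially many samples, when the bias is unbounded.

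## A Proofs from Section 3

*Proof of Lemma 3.2 for $q\ge4$.* Fix a group $X$ and put $x=\tau_X-r$. Given the assignment of tests to copies, the copies are independent. Copy $i$ has pass probabilities $\xi_i$, where $\xi_i^j=r^j+qx^j$ if test $j$ is assigned to it and $\xi_i^j=r^j$ otherwise. By multilinearity, $N_i=f(\xi_i)-f(\tau_X)$ has mean zero over the assignment.

Reassigning test $j$ changes $N_i$ by at most $q|x^j\,\partial_jf(\xi_i)|$. Since $\xi_i^j\ge r^j/2$ and $1-\xi_i^j\ge(1-r^j)/2$,
$$(x^j)^2\le\kappa^2r^j(1-r^j)\le4\kappa^2\xi_i^j(1-\xi_i^j).$$
By Fact 2.1, at every assignment the squares of these changes sum to at most $V=q^2\kappa^2$.

A function of independent variables with this property deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2V)}$ [BLM13, Theorem 6.7, applied to both signs]. Integrating gives $\mathbb EN_i^q\le2(q/2)!\,(2V)^{q/2}$. Hence
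$$\|N_i\|_q\le\alpha:=\sqrt2\,q^{3/2}\kappa.$$

Now let $X$ be random, and write $D=D_{q,t}(G)$. Then $\Lambda(G)=\mathbb E\prod_i\big(f(\tau_X)-t+N_i\big)$. Expanding the product and applying Hölder's inequality to each term gives
$$|\Lambda(G)-D^q|\le(D+\alpha)^q-D^q\le q\alpha(D+\alpha)^{q-1}.$$
The same holds for $G'$ and $D'=D_{q,t}(G')$.

By symmetry, assume $D\ge D'$. If $D\le\max(q\alpha,\eta^{1/q})$, the lemma is immediate. Otherwise $(D+\alpha)^{q-1}\le eD^{q-1}$, so
$$(D-D')D^{q-1}\le D^q-D'^q\le2eq\alpha D^{q-1}+\eta.$$
Dividing by $D^{q-1}$ gives $D-D'\le2eq\alpha+\eta^{1/q}\le8q^{5/2}\kappa+\eta^{1/q}$. ∎

## B Proofs from Section 4

*Proof of the Claim.* For part 1, $v\le\tau+a\le(1+A)\tau$, and likewise $v\le(1+A)(1-\tau)$. So all four entries are nonnegative.

For part 2, the measure equals $K(\tau;a)+\zeta E$, where $E=K(a;a)-K(\tau;a)$. The entries of $E$ sum to zero. Since $v$ has slope $1-2a$ in $\tau$, the diagonal entries of $E$ have modulus at most $(1+\sigma)|a-\tau|$, and the others at most $\sigma|a-\tau|$. Write $h=h(\tau,a)$.

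**Case 1: $a\le4\tau$ and $1-a\le4(1-\tau)$.** If $\tau\in\{0,1\}$, then $a=\tau$ and the norm is $1$. Otherwise $v\le5\min(\tau,1-\tau)$, so the diagonal entries of $K(\tau;a)$ are at least $(1-\tau)/2$ and $\tau/2$. The other entries are at least $\sigma\tau(1-\tau)$, and may be omitted if $\sigma=0$.

Apply (3) to each entry. The linear terms cancel, leaving
$$\|K(\tau;a)+\zeta E\|_1\le1+|\zeta|^2\big((1+\sigma)^2+\sigma\big)\Big(\frac{(a-\tau)^2}\tau+\frac{(a-\tau)^2}{1-\tau}\Big).$$
We have $(\sqrt a+\sqrt\tau)^2\le9\tau$, and similarly for the complements, so the last bracket is at most $9h$. The norm is therefore at most $1+10|\zeta|^2h$.

**Case 2: otherwise.** By the symmetry between passing and failing, assume $a>4\tau$. Then $h\ge a/4$, so $v\le\tau+a\le5h$ and $|a-\tau|\le4h$. Hence $\|K(\tau;a)\|_1\le1+4\sigma v\le1+20\sigma h$ and $\|E\|_1\le(2+4\sigma)\cdot4h\le9h$. The triangle inequality completes the proof. ∎

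## C Proofs from Section 5

*Proof of Theorem 5.2.* The proof of Theorem 5.1 leaves slack $\epsilon/2$, so it suffices to satisfy (6) to within $\epsilon/4$.

**Finding the policy.** Associate with $f$ the vector $x(f)$ whose coordinates are its fitted false positive rate $x_0$ and its fitted true positive rates $x_X$. Use the norm $\|x\|^2=x_0^2+\sum_X\hat w_Xx_X^2$, discarding groups of share zero. The achievable vectors form a convex set $Z$ of diameter at most $\sqrt2$.

The constraints (6) define a convex set that meets $Z$. They act on three orthogonal components of $x$. So the squared distance $\psi(x)$ to that set is the sum of the three squared violations, and it is convex with an explicit $2$-Lipschitz gradient.

Minimize $\psi$ over $Z$ by the Frank–Wolfe method [Jag13]. A linear function $\langle g,x(f)\rangle$ is minimized by the policy that interviews exactly when
$$g_0P_{\hat G_0}(z)+\sum_X\hat w_Xg_X\hat P_X(z)<0.$$
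This policy can be evaluated in polynomial time. Its vector can be estimated to within $\eta$ by sampling from the fitted models. With step sizes $\gamma_i=2/(i+2)$, the estimated iterates satisfy
$$\psi_{i+1}\le(1-\gamma_i)\psi_i+O(\gamma_i\eta+\gamma_i^2),$$
so $\psi_i=O(1/i+\eta)$. Take $O(1/\epsilon^2)$ steps with $\eta$ a small multiple of $\epsilon^2$, and return the corresponding mixture of policies. Its actual vector is within $\eta$ of the last iterate.

**Fitting the models.** For constant $m$, the algorithm of [FOS08] runs in time $\mathrm{poly}(k/\eta)$ and outputs a list of candidate parameters. With high probability, one candidate has every share within $\eta$ of the truth, and every pass probability within $\eta$ for all groups of share at least $\eta$.

Clip the parameters to their permitted intervals and normalize the shares. That candidate is then admissible and within $O((m+k)\eta)$ of the true pooled distribution. Take $\eta$ to be a small multiple of $\delta/(m+k)$. Select from the list as in Theorem 5.1, estimating the required probabilities by sampling from the candidates. ∎
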